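# Learning Query Inseparable General $\mathcal{ELH}$ Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning of $\mathcal{ELH}$ ontologies up to query inseparability over a fixed ABox $\mathcal A_*$. Ozaki, Persia, and Mazzullo showed that polynomial time suffices, for instance queries and for rooted conjunctive queries, if every concept inclusion of the target has a concept name on one side. We allow arbitrary concept inclusions. We prove that polynomial time still suffices whenever $\mathcal A_*$ is *thin*, a condition met by every acyclic ABox and by every ABox whose directed cycles are pairwise disjoint. Then, we show that this condition is sharp: if $\mathcal A_*$ is not thin, adding one isolated concept assertion rules out polynomial query learnability. For arbitrary ABoxes, we extend the polynomial bound from terminologies to $k$-stratified TBoxes, for every fixed $k$. Finally, we answer an open question of the same authors: terminologies are not polynomial query learnable up to logical equivalence with rooted conjunctive queries.

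## 1 Introduction

An ontology lets a query over incomplete data return answers that follow from domain knowledge. This knowledge is usually held by an expert, while the ontology is written by an engineer. Konev et al. (2018) model their dialogue as exact learning in the sense of Angluin (1988). The engineer asks whether particular consequences hold, proposes an ontology, and receives a counterexample if the proposal is wrong. For $\mathcal{EL}$, reaching logical equivalence in this way can require exponentially many or exponentially large queries (Konev, Ozaki, and Wolter 2016).

Ozaki, Persia, and Mazzullo (2020) ask only for an ontology that gives the same answers as the target on one ABox $\mathcal A_*$. Their main theorem is that this can be achieved in polynomial time for $\mathcal{ELH}$ *terminologies*, with instance queries (IQ) or rooted conjunctive queries ($\mathrm{CQ}_r$). In a terminology, every concept inclusion has a concept name on one side. This excludes inclusions such as
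$$\exists\mathsf{hasFinding}.\mathsf{Fracture}\sqsubseteq\exists\mathsf{needs}.\mathsf{Imaging}.$$
Naming one of the two sides does not help, because the learner and the target must share their vocabulary. The restriction is also central to their algorithm, which traces each missing existential consequence back to a concept name.

Here we consider *general* $\mathcal{ELH}$ TBoxes in the same learning model. Our learner does not try to recover inclusions of the target. It learns a finite model of the target and $\mathcal A_*$, and compiles that model into a TBox. The difficult part of the compilation is to recognise the individuals of $\mathcal A_*$ by small concepts. This is possible when $\mathcal A_*$ is thin (Theorem 8) or the target is stratified (Theorem 11). Otherwise it can fail, and no other method does better (Theorem 12).

| Target | ABox in counterexamples | IQ | $\mathrm{CQ}_r$ |
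|---|---|---|---|
| terminology | any fixed ABox | ✓ | ✓ |
| $k$-stratified, $k$ fixed | any fixed ABox | **✓ Thm. 11** | **✓ Thm. 11** |
| general | fixed and thin | **✓ Thm. 8** | **✓ Thm. 8** |
| general | fixed, not thin, plus an isolated assertion | **✗ Thm. 12** | **✗ Thm. 12** |
| terminology | arbitrary (logical equivalence) | ✗ | **✗ Thm. 14** |

*Table 1: ✓ means polynomial time learnable, and ✗ means not polynomial query learnable. Bold entries are new. The first row is due to Ozaki, Persia, and Mazzullo (2020), and the remaining entry to Konev, Ozaki, and Wolter (2016). In the second row, hypotheses are general TBoxes.*

Terminologies are $0$-stratified, so the second row contains all the targets of the first. The last entry of the table was left open by Ozaki, Persia, and Mazzullo. Proofs are in the appendix.

**Related Work.** Ozaki (2021) surveys exact learning of description logic ontologies. We know of no earlier polynomial bound for general TBoxes in the fixed-ABox model. Related problems include learning concepts under a known ontology (Funk, Jung, and Lutz 2021), fitting ontologies to ABox and query examples (Grosser and Lutz 2026), and characterising ontologies by finitely many examples (Funk, Hosemann, and Lutz 2026). Learning transition systems from tree counterexamples has been studied in verification (Chaki et al. 2005; Komuravelli, Păsăreanu, and Clarke 2012).

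We use several ideas from earlier work. The refinement of states by tests follows Angluin (1987), and the saturation of labels follows Konev et al. (2018). Unravellings serve as left-hand sides also in Grosser and Lutz (2026). Lemma 10 adapts the unfold-and-minimise method of Konev, Ozaki, and Wolter (2016). From the lower bounds of these authors and of Konev et al. we take the ideas of masking a secret concept and of making ambiguous membership queries uninformative, as well as the overall scheme of Theorem 14. The concepts $\overline\alpha$ in the proof of Theorem 12 are a variant of simulation duals (ten Cate et al. 2023).

## 2 Basic Definitions

**Ontologies and Queries.** Concepts are given by $C::=A\mid\top\mid C\sqcap C\mid\exists r.C$, with the usual semantics (Baader et al. 2017). A *general TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and role inclusions (RIs) $r\sqsubseteq s$. It is a *terminology* if each CI has a concept name on one side and no concept name is the left side of two CIs. We denote these classes by $\mathcal{ELH}_{\sf gen}$ and $\mathcal{ELH}_{\sf term}$, and drop the $\mathcal H$ when RIs are excluded.

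An *ABox* $\mathcal A$ is a finite set of assertions $A(a)$ and $r(a,b)$, with individuals $\mathsf{ind}(\mathcal A)$. An IQ has the form $C(a)$ or $r(a,b)$. A Boolean conjunctive query (CQ), possibly with individuals, is *rooted* if each variable is reachable from an individual by a directed path. We read IQs as rooted CQs. Throughout, $\mathcal Q\in\{\mathrm{IQ},\mathrm{CQ}_r\}$.

We view ABoxes as interpretations and concepts as labelled trees, and write $C_v$ for the concept at node $v$ of $C$. A finite set of concepts also stands for its conjunction. An *atom* of a concept is a concept name or existential restriction occurring in it, and $\mathsf{con}(C)$ is the set of atoms that are top-level conjuncts of $C$. Sizes count each name as one symbol.

**Canonical Models and Simulations.** The *chase* of $(\mathcal T,\mathcal A)$ starts from $\mathcal A$ and keeps all edges closed under the RIs. Whenever an element satisfies the left side of a CI, it eventually receives a fresh copy of the tree of the right side. The limit is a model of $(\mathcal T,\mathcal A)$ that satisfies exactly the entailed CQs. Each *anonymous* element has one parent, and the roles on the edge from that parent are the superroles of a single *generating role*.

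There is also a *compact model* of $(\mathcal T,\mathcal A)$, computable in polynomial time, whose elements are the individuals and the existential restrictions in $\mathcal T$. Unravelling its anonymous part gives a model homomorphically equivalent to the chase (cf. Lutz, Toman, and Wolter 2009). Hence it satisfies exactly the entailed IQs. The same holds for CQs that form a directed tree below an individual, even with several roles on an edge. Such queries can therefore be evaluated in polynomial time.

Let $\Sigma$ be a signature. A *$\Sigma$-simulation* from $\mathcal A$ to an interpretation $\mathcal J$ is a relation $\mathcal Z$ such that, for all $(a,e)\in\mathcal Z$ and $A,r\in\Sigma$:

- if $A(a)\in\mathcal A$, then $e\in A^{\mathcal J}$;
- if $r(a,b)\in\mathcal A$, then $e$ has an $r$-successor $e'$ with $(b,e')\in\mathcal Z$.

The *$\Sigma$-unravellings* of $\mathcal A$ are $W_a^0=\top$ and
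$$W_a^{i+1}=\{A\mid A(a)\in\mathcal A,\ A\in\Sigma\}\sqcap\{\exists r.W_b^i\mid r(a,b)\in\mathcal A,\ r\in\Sigma\}.$$
The following facts are folklore.

**Lemma 1.**
*(a) Let $\mathcal T$ and $C$ be over $\Sigma$, and let $\mathcal J\models\mathcal T$. If $(\mathcal T,\mathcal A)\models C(a)$ and some $\Sigma$-simulation from $\mathcal A$ to $\mathcal J$ contains $(a,e)$, then $e\in C^{\mathcal J}$.*
*(b) If $i\ge|\mathsf{ind}(\mathcal A)|\cdot|\Delta^{\mathcal J}|$, then $e\in(W_a^i)^{\mathcal J}$ iff some $\Sigma$-simulation from $\mathcal A$ to $\mathcal J$ contains $(a,e)$.*

**Learning Model.** We use the model of Ozaki, Persia, and Mazzullo (2020). An *example* is a pair $(\mathcal A,q)$ where $q\in\mathcal Q$ and the individuals of $q$ occur in $\mathcal A$. In the framework $\mathfrak F(\mathfrak L,\mathcal A_*,\mathcal Q)$, a deterministic learner knows $\mathcal A_*$ and the signature $\Sigma$ of a target $\mathcal T\in\mathfrak L$. It can pose two kinds of queries.

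- A *membership query* asks whether $(\mathcal T,\mathcal A)\models q$, for any example $(\mathcal A,q)$.
- An *inseparability query* asks whether a hypothesis $\mathcal H\in\mathfrak L$ over $\Sigma$ entails the same queries from $\mathcal Q$ on $\mathcal A_*$ as $\mathcal T$. If not, the oracle returns a *counterexample* $(\mathcal A_*,q)$ on which they differ.

The learner must output an inseparable hypothesis. In $\mathfrak F(\mathfrak L,\mathcal Q)$, hypotheses are compared on all ABoxes, and counterexamples may use any ABox.

A framework is in PTimeL if it has a learner whose running time, at every step, is polynomial in $|\mathcal T|$ and the largest counterexample seen so far. It is in PQueryL if such a bound holds for the total size of the queries posed. When we delete assertions from an ABox, we can retain an individual by giving it a dummy concept name outside $\Sigma$.

## 3 Polynomial Learnability

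General CIs produce behaviour that no terminology has, even on a single ABox.

**Example 2.** Let $\mathcal T=\{\exists r.A\sqsubseteq\exists s.\exists r.A\}$ and $\mathcal A_*=\{r(a,b),A(b)\}$. In the chase, $a$ starts an infinite $s$-path that carries no concept name. A terminology over $\{A,r,s\}$ can create successors only from $A$, and $b$ must not receive any. So no such terminology is inseparable from $\mathcal T$. ◁

Fix a general target $\mathcal T$ and an ABox $\mathcal A_*$ with $m$ individuals. Let $\mathcal I$ be the compact model of $(\mathcal T,\mathcal A_*)$, and let $N=|\Delta^{\mathcal I}|\le m+|\mathcal T|$. The learner knows neither $\mathcal I$ nor $N$. It first computes the set $\mathcal R$ of all RIs over $\Sigma$ entailed by $\mathcal T$, using the membership queries $(\{r(a,b)\},s(a,b))$. The RIs of every hypothesis will be exactly $\mathcal R$.

Our hypotheses need not be entailed by $\mathcal T$, so counterexamples can be positive or negative. Both kinds reduce to IQs over $\Sigma$.

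**Lemma 3.** *Let $\mathcal H$ be a TBox over $\Sigma$ whose RIs are $\mathcal R$. From a counterexample $(\mathcal A_*,q)$ one can compute a counterexample $(\mathcal A_*,C(a))$, where $C$ is a $\Sigma$-concept of size $O(|q|)$. This takes polynomial time and uses only membership queries from $\mathcal Q$.*

**Learning the Compact Model.** The learner keeps a finite set $F$ of $\Sigma$-concepts, called *tests*. This set is closed under subconcepts and contains $\top$ and all concept names in $\Sigma$. The *type* of $e\in\Delta^{\mathcal I}$ is $\{D\in F\mid e\in D^{\mathcal I}\}$.

The learner also keeps a forest with one tree rooted at each individual $a$. Edges carry roles from $\Sigma$, and each node $v$ carries a label $\lambda(v)\subseteq F$. Read as a concept, the tree at $a$ is always entailed at $a$ by $(\mathcal T,\mathcal A_*)$.

Let $V$ be the set of labels. Let $E$ consist of the triples $(\lambda(v),r,\lambda(v'))$ such that $(v,v')$ is an $r$-edge of the forest, or $r(v,v')\in\mathcal A_*$ with $r\in\Sigma$. An *update* of the forest proceeds as follows.

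1. *Saturate.* For each node $v$ and test $D$ in turn, add $D$ to $\lambda(v)$ if the tree remains entailed. Each check is one membership query.
2. *Extend.* If some $\lambda(v)$ contains $\exists r.D$ but $E$ has no triple $(\lambda(v),r,S)$ with $D\in S$, give $v$ a new $r$-child labelled $\{D\}$ and return to step 1.

After an update, define an interpretation $\mathcal G$ with domain $V$ by $a^{\mathcal G}=\lambda(a)$, $A^{\mathcal G}=\{S\mid A\in S\}$, and
$$r^{\mathcal G}=\{(S,S')\mid (S_0,s,S')\in E\text{ for some }S_0\subseteq S\text{ and }s\sqsubseteq r\in\mathcal R\}.$$
Symbols outside $\Sigma$ hold everywhere in $\mathcal G$. We measure progress by
$$\Phi=|V|+|E|+|\{(S,S')\in V^2\mid S\not\subseteq S'\}|.$$

**Lemma 4.** *After each update, the following hold.*

*(a) Every label is a type, $\lambda(a)$ is the type of $a$, and $\Phi\le N+N^2|\Sigma|+N^2$. There are at most $N^2|\Sigma|$ extension steps in the entire run.*

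*(b) For $S\in V$ and $D\in F$, we have $S\in D^{\mathcal G}$ iff $D\in S$.*

*(c) Suppose that $F$ is enlarged to $F'$ and the update gives labels $\lambda'$. Then $\Phi$ does not decrease. If it is unchanged, then for all old nodes $v$ and all $D\in F'$, we have $\lambda(v)\in D^{\mathcal G}$ iff $D\in\lambda'(v)$.*

Thus, adding a test on which $\mathcal G$ is wrong always increases $\Phi$.

**From Models to TBoxes.** The edges of $\mathcal G$ are easy to express as CIs. It remains to make each individual acquire its type. A *trigger set* is a set $\Theta$ of at most $m|F|$ CIs over $\Sigma$, with right sides in $F$, such that
$$(\Theta\cup\mathcal R,\mathcal A_*)\models D(a)\quad\text{for all individuals }a\text{ and all }D\in\lambda(a).$$
The corresponding hypothesis is
$$\mathcal H=\mathcal R\cup\Theta\cup\{S\sqsubseteq\exists r.S'\mid(S,r,S')\in E\}.$$

**Lemma 5.** *If $\mathcal G\models\Theta$, then for every $\Sigma$-concept $C$, we have $(\mathcal H,\mathcal A_*)\models C(a)$ iff $\lambda(a)\in C^{\mathcal G}$.*

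**Algorithm 1.** Start with the smallest set of tests and a forest of roots with empty labels, and update. In rounds $i=1,2,\dots$, do the following.

1. Compute a trigger set $\Theta$.
2. If $\mathcal G$ violates a CI in $\Theta$, let $C$ be the left side of one such CI.
3. Otherwise, pose the inseparability query $\mathcal H$. If the answer is "yes", return $\mathcal H$. If not, convert the counterexample into $C(a)$ by Lemma 3.
4. Add the subconcepts of $C$ to $F$, and update.

**Proposition 6.** *Algorithm 1 poses $O(N^2|\Sigma|)$ inseparability queries. If $\mathcal I\models\Theta$ in every round from $i_0$ on, it halts within $i_0+O(N^2|\Sigma|)$ rounds. Apart from step 1, its running time is polynomial in $|\mathcal T|$, $|\mathcal A_*|$, the number of rounds, and the sizes of the largest trigger left side and the largest counterexample so far.*

We now give two ways of computing small triggers that hold in $\mathcal I$.

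**Learning General $\mathcal{ELH}$ Ontologies over Thin ABoxes.** For an ABox $\mathcal A$, let $\preceq$ be the largest simulation from $\mathcal A$ to itself, over all its symbols. Write $[a]$ for the class of $a$ under mutual simulation. The *core* of $\mathcal A$ contains $A([a])$ if $A(a)\in\mathcal A$, and $r([a],[b])$ if $b$ is $\preceq$-maximal among the $r$-successors of $a$. This is the usual simulation reduction (Bustan and Grumberg 2003), and it is computable in polynomial time. Individuals in the same class have the same classes of maximal $r$-successors, and $a$ and $[a]$ simulate each other.

**Definition 7.** An ABox is *thin* if no individual of its core has two distinct outgoing role assertions that both lie on directed cycles.

Every walk in the core lifts to a walk in $\mathcal A$, and a core that violates the definition has exponentially many walks. Hence all ABoxes whose simple directed cycles are pairwise disjoint are thin, including all acyclic ABoxes. The ABox $\{r(a,a),s(a,a)\}$ is not thin.

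Thin ABoxes have unravellings of polynomial size, and sufficiently deep unravellings are correct triggers by Lemma 1. This gives our main upper bound.

**Theorem 8.** *If $\mathcal A_*$ is thin, then $\mathfrak F(\mathcal{ELH}_{\sf gen},\mathcal A_*,\mathrm{IQ})$ and $\mathfrak F(\mathcal{ELH}_{\sf gen},\mathcal A_*,\mathrm{CQ}_r)$ are in PTimeL.*

The polynomial may depend on $\mathcal A_*$. When $\mathcal A_*$ is a directed forest, one polynomial in $|\mathcal T|$, $|\mathcal A_*|$, and the largest counterexample works for all ABoxes.

**Learning Stratified $\mathcal{ELH}$ Ontologies.** For arbitrary ABoxes, we bound how often existential consequences can feed into one another without passing through a concept name.

**Definition 9.** A TBox is *$k$-stratified* if its roles can be given levels $\mathsf{lv}(r)\in\{0,\dots,k\}$ such that:

- $\mathsf{lv}(r)\le\mathsf{lv}(s)$ for each RI $r\sqsubseteq s$;
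- for each CI $C\sqsubseteq D$ and each $\exists s.D'\in\mathsf{con}(D)$, every role in $C$ has level below $\mathsf{lv}(s)$.

CIs with a concept name on one side impose no constraint. So every terminology is $0$-stratified, and the TBox of Example 2 is $1$-stratified.

**Lemma 10.** *If $\mathcal T$ is $k$-stratified, membership queries suffice to compute a trigger set that is entailed by $\mathcal T$ and has left sides of size $O(|\mathcal T|^{k+2})$. The time is polynomial in $|\mathcal T|^{k+1}$, $|\mathcal A_*|$, and the total size of $F$.*

Proposition 6 with $i_0=1$ now gives the following.

**Theorem 11.** *For $\mathcal Q\in\{\mathrm{IQ},\mathrm{CQ}_r\}$, one algorithm learns every $k$-stratified $\mathcal{ELH}$ target over every ABox $\mathcal A_*$, using general TBoxes as hypotheses. Its running time is polynomial in $|\mathcal T|^{k+1}$, $|\mathcal A_*|$, and the largest counterexample so far. It does not need to know $k$ or the levels.*

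## 4 Limits of Polynomial Learnability

**Learning over ABoxes That Are Not Thin.** The condition in Theorem 8 cannot be dropped.

**Theorem 12.** *Let $\mathcal A$ be an ABox that is not thin, and let the concept name $\Omega$ and the individual $o$ not occur in $\mathcal A$. Then $\mathfrak F(\mathcal{EL}_{\sf gen},\mathcal A\cup\{\Omega(o)\},\mathcal Q)$ is not in PQueryL, even if hypotheses may contain RIs.*

The idea is as follows. Two different closed walks from an individual $a$ give a concept $R_n$ with $2^n$ branches that holds at $a$. The target recognises $R_n$ in $n$ steps and concludes $B$. It records the intermediate steps by existential restrictions that contain a secret string.

The target also creates successors of $a$ that resemble $a$, except that they miss a branch of $R_n$ and do not satisfy $B$. Without the secret, a small hypothesis that derives $B(a)$ also derives $B$ at one of these successors. The assertion $\Omega(o)$ keeps all counterexamples of polynomial size. This matters because the learner's budget grows with the counterexamples.

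Adding $\Omega(o)$ does not affect thinness, so we obtain a dichotomy.

**Corollary 13.** *For every ABox $\mathcal A$ and fresh $\Omega$ and $o$, the framework $\mathfrak F(\mathcal{ELH}_{\sf gen},\mathcal A\cup\{\Omega(o)\},\mathcal Q)$ is in PTimeL if $\mathcal A$ is thin, and is not in PQueryL otherwise.*

In particular, general TBoxes are hard to learn over the three assertions $r(a,a)$, $s(a,a)$, and $\Omega(o)$.

**Learning Terminologies with $\mathrm{CQ}_r$.** Our way of hiding a secret withstands conjunctive membership queries. It therefore also settles the case left open by Ozaki, Persia, and Mazzullo (2020).

**Theorem 14.** *Neither $\mathfrak F(\mathcal{EL}_{\sf term},\mathrm{CQ}_r)$ nor $\mathfrak F(\mathcal{ELH}_{\sf term},\mathrm{CQ}_r)$ is in PQueryL.*

## 5 Conclusion

Polynomial time learnability up to query inseparability extends from terminologies to all $\mathcal{ELH}$ TBoxes over thin ABoxes, and to $k$-stratified TBoxes over all ABoxes. Thinness is the exact boundary for general TBoxes once the ABox contains an isolated assertion with a concept name of its own. We have not classified the non-thin ABoxes that lack such an assertion. It also remains open whether Theorem 11 holds with $k$-stratified hypotheses, and what happens with inverse roles.

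## References

Angluin, D. 1987. Learning regular sets from queries and counterexamples. *Information and Computation* 75(2).

Angluin, D. 1988. Queries and concept learning. *Machine Learning* 2(4).

Baader, F.; Horrocks, I.; Lutz, C.; and Sattler, U. 2017. *An Introduction to Description Logic*. Cambridge University Press.

Bustan, D., and Grumberg, O. 2003. Simulation-based minimization. *ACM Transactions on Computational Logic* 4(2).

Chaki, S.; Clarke, E.; Sinha, N.; and Thati, P. 2005. Automated assume-guarantee reasoning for simulation conformance. In *CAV*.

Funk, M.; Hosemann, S.; and Lutz, C. 2026. Finite characterizability of $\mathcal{EL}$ and $\mathcal{ELI}$ ontologies. arXiv:2612.17234.

Funk, M.; Jung, J. C.; and Lutz, C. 2021. Actively learning concepts and conjunctive queries under $\mathcal{EL}^r$-ontologies. In *IJCAI*.

Grosser, M., and Lutz, C. 2026. Fitting Horn DL ontologies to ABox and query examples: A tale of simulation quantifiers and finite models. arXiv:2604.26976.

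Komuravelli, A.; Păsăreanu, C. S.; and Clarke, E. M. 2012. Learning probabilistic systems from tree samples. In *LICS*.

Konev, B.; Lutz, C.; Ozaki, A.; and Wolter, F. 2018. Exact learning of lightweight description logic ontologies. *JMLR* 18.

Konev, B.; Ozaki, A.; and Wolter, F. 2016. A model for learning description logic ontologies based on exact learning. In *AAAI*.

Lutz, C.; Toman, D.; and Wolter, F. 2009. Conjunctive query answering in the description logic $\mathcal{EL}$ using a relational database system. In *IJCAI*.

Ozaki, A. 2021. On the complexity of learning description logic ontologies. arXiv:2103.13694.

Ozaki, A.; Persia, C.; and Mazzullo, A. 2020. Learning query inseparable $\mathcal{ELH}$ ontologies. In *AAAI*. arXiv:1911.07229.

ten Cate, B.; Funk, M.; Jung, J. C.; and Lutz, C. 2023. SAT-based PAC learning of description logic concepts. In *IJCAI*.

## A Proofs for Section "Basic Definitions"

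**Proof of Lemma 1.** (a) Define an interpretation $\mathcal P$ on the subsets of $\Delta^{\mathcal J}$. For $A,r\in\Sigma$, put $X\in A^{\mathcal P}$ iff $X\subseteq A^{\mathcal J}$, and $(X,Y)\in r^{\mathcal P}$ iff each element of $X$ has an $r$-successor in $Y$. All other symbols hold everywhere.

By induction on $\Sigma$-concepts $D$, we have $X\in D^{\mathcal P}$ iff $X\subseteq D^{\mathcal J}$. (For $\exists r.D'$, use $Y=D'^{\mathcal J}$ as the successor.) Hence $\mathcal P\models\mathcal T$. If $\mathcal Z$ is the given simulation, interpreting each individual $b$ as $\{f\mid(b,f)\in\mathcal Z\}$ makes $\mathcal P$ a model of $\mathcal A$. So $a^{\mathcal P}\subseteq C^{\mathcal J}$.

(b) The relations $\mathcal Z_i=\{(a,e)\mid e\in(W_a^i)^{\mathcal J}\}$ form a decreasing chain, and each contains every simulation. Since $\mathcal Z_i$ determines $\mathcal Z_{i+1}$, the chain is constant from index $|\mathsf{ind}(\mathcal A)|\cdot|\Delta^{\mathcal J}|$ on. Its limit is a simulation. ∎

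## B Proofs for Section "Polynomial Learnability"

### Converting counterexamples

**Proof of Lemma 3.** First check whether some $A(a)$ with $A\in\Sigma$ is a counterexample. If not, the chases for $\mathcal T$ and $\mathcal H$ agree on the labels of individuals and on the edges between them. Let $\mathcal U_1$ be the chase that satisfies $q$, and $\mathcal U_2$ the other.

A *branch* is a directed tree whose root is unlabelled and has exactly one child. Its other nodes carry sets of concept names, and its edges carry nonempty sets of roles. Placing an individual $a$ at the root of a branch $p$ gives a rooted CQ $p(a)$. Say that $p(a)$ *separates* if it holds in $\mathcal U_1$ but not in $\mathcal U_2$. The learner can test this with one membership query and polynomial work on $\mathcal H$.

For each variable $x$ of $q$, we try to build a branch $p_x$ by fork elimination (Lutz, Toman, and Wolter 2009). Give $x$ level 1, and propagate levels along the query atoms $r(y,z)$:

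- if $y$ has level $\ell$, give $z$ level $\ell+1$;
- if $z$ has level $\ell\ge2$, give $y$ level $\ell-1$.

Abort if an individual receives a level or a variable receives two. Otherwise keep only the query atoms that involve a variable with a level. Repeatedly identify variables that have a common successor of level at least 2. Then replace all terms with an edge into level 1 by a new root. Since $q$ is rooted, the result is a branch.

Let $\pi$ be a match of $q$ in $\mathcal U_1$. Consider a connected component $K$ of the variables that $\pi$ sends to anonymous elements. Its image lies in the subtree of one anonymous child of an individual $a$. As $q$ is rooted, some $x\in K$ is sent to that child.

For this $x$, the procedure gives levels to exactly the variables in $K$, and each level is the depth of the image. It identifies only variables with the same image. So $p_x(a)$ holds in $\mathcal U_1$. If these queries held in $\mathcal U_2$ for all components, their matches and the restriction of $\pi$ to the remaining terms would give a match of $q$ in $\mathcal U_2$. Hence some $p_x(a)$ separates.

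Now consider all branches formed by an edge of some $p_x$ and the subtree below it. Choose a smallest one, $p$, such that $p(a)$ separates for some $a$. Suppose that a match of $p(a)$ in $\mathcal U_1$ sent the child of the root to an individual $b$. By minimality, the branches leaving that child would also hold at $b$ in $\mathcal U_2$, so $p(a)$ would hold in $\mathcal U_2$. Thus every match sends all non-root nodes to anonymous elements. In particular, $p$ uses only $\Sigma$.

Process the edges that carry several roles one at a time. Replace the set of roles by a common subrole in $\Sigma$ for which the query remains true in $\mathcal U_1$. The generating role in any match is such a choice. Replacement strengthens the query, so it stays false in $\mathcal U_2$ and its matches stay anonymous. The result is the required IQ.

If $q$ is an IQ, each edge carries one role from the start, and all membership queries above are IQs. ∎

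### Correctness of Algorithm 1

**Proof of Lemma 4.** (a) Both update steps preserve entailment of the trees. After saturation, let $h$ be a match of the tree at $a$ in $\mathcal I$, with $h(a)=a$. If $h(v)$ satisfies a test $D$, then adding $D$ to $\lambda(v)$ preserves entailment, and it also did so when the labels were smaller. So $\lambda(v)$ is the type of $h(v)$. Consequently, each triple in $E$ comes from an edge of $\mathcal I$, which bounds $\Phi$.

Later saturations never add an old test to a saturated label, because the trees only become stronger. So distinct labels and distinct triples remain distinct, and $|E|$ never decreases. Each extension step creates a new triple, so there are at most $N^2|\Sigma|$ of them.

(b) We use induction on $D$. Since $S$ is a type, only the case $D=\exists r.D'$ needs an argument. If $D\in S$, then $E$ has a triple $(S,r,S')$ with $D'\in S'$, because the update has finished. So $S\in D^{\mathcal G}$.

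Conversely, let $S\in D^{\mathcal G}$. Then there is $(S_0,s,S')\in E$ with $S_0\subseteq S$, $s\sqsubseteq r\in\mathcal R$, and $D'\in S'$. This triple comes from an edge of $\mathcal I$, so $D\in S_0\subseteq S$.

(c) We have $\lambda'(v)\cap F=\lambda(v)$ for every old node $v$. Map each $S\in V$ to the new label of one node that had label $S$, and map the triples of $E$ in the same way. Both maps are injective, and the first preserves non-inclusions. So none of the three summands of $\Phi$ decreases.

If $\Phi$ is unchanged, both maps are bijections, their inverses are given by restriction to $F$, and the first also reflects non-inclusions. Restriction is then an isomorphism from the new interpretation $\mathcal G'$ to $\mathcal G$. It sends $\lambda'(v)$ to $\lambda(v)$, and the claim follows from (b) for $\mathcal G'$. ∎

**Proof of Lemma 5.** By construction, $\mathcal G$ satisfies $\mathcal A_*$ and $\mathcal R$. By Lemma 4(b), the elements that satisfy the conjunction $S\in V$ are the supersets of $S$. So $\mathcal G$ satisfies the CIs obtained from $E$. Hence it is a model of $(\mathcal H,\mathcal A_*)$, which gives one direction.

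For the other, we show by induction on $C$ that $S\in C^{\mathcal G}$ implies $\mathcal H\models S\sqsubseteq C$. For $C=\exists r.C'$, take $(S_0,s,S')\in E$ with $S_0\subseteq S$, $s\sqsubseteq r\in\mathcal R$, and $S'\in C'^{\mathcal G}$. Then $\mathcal H$ entails $S\sqsubseteq S_0\sqsubseteq\exists s.S'\sqsubseteq\exists r.C'$. The other cases are immediate. Finally, $\Theta\cup\mathcal R$ derives every member of $\lambda(a)$ at $a$. ∎

**Proof of Proposition 6.** Suppose that a round receives a counterexample, converted to $C(a)$, and leaves $\Phi$ unchanged. Lemmas 5, 4(c), and 4(a) give
$$(\mathcal H,\mathcal A_*)\models C(a)\iff\lambda(a)\in C^{\mathcal G}\iff C\in\lambda'(a)\iff(\mathcal T,\mathcal A_*)\models C(a),$$
a contradiction.

Next suppose that step 2 selects a CI $C\sqsubseteq D$ that holds in $\mathcal I$, and that $\Phi$ is unchanged. Let $\lambda(v)\in C^{\mathcal G}\setminus D^{\mathcal G}$. By Lemma 4(c), $\lambda'(v)$ contains $C$ but not $D$. This is impossible, since $\lambda'(v)$ is a type in $\mathcal I$.

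The bounds on queries and rounds now follow from the bound on $\Phi$. Each round adds the subconcepts of just one concept to $F$, and the forest has at most $m+N^2|\Sigma|$ nodes. So all objects and computations are polynomial in the stated parameters. ∎

### Thin ABoxes

**Proof of Theorem 8.** In round $i$, use
$$\Theta=\{W_a^i\sqsubseteq D\mid a\in\mathsf{ind}(\mathcal A_*),\ D\in\lambda(a)\}.$$
This is a trigger set because $\mathcal A_*$ entails $W_a^i(a)$. If $i\ge mN$ and $e\in(W_a^i)^{\mathcal I}$, then Lemma 1 shows that $e$ satisfies every $D\in\lambda(a)$. So $\mathcal I\models\Theta$ from round $mN$ on.

Since $a$ and $[a]$ simulate each other, we can replace $W_a^i$ by the equivalent unravelling of the core at $[a]$. In a thin core, each individual has at most one outgoing edge within its strongly connected component. A walk from $[a]$ is therefore determined by its length and by the positions and identities of its at most $m-1$ edges between components. There are at most $(i+1)(1+i|\mathcal A_*|)^{m-1}$ such walks of length at most $i$. For fixed $\mathcal A_*$, the triggers thus have size polynomial in $i$, and Proposition 6 applies.

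If $\mathcal A_*$ is a directed forest, then $|W_a^i|=O(|\mathcal A_*|)$ for all $i$. ∎

### Stratified TBoxes

**Proof of Lemma 10.** Let $\mathcal A'$ initially be the restriction of $\mathcal A_*$ to $\Sigma$, with all individuals retained. The *goals* are the pairs $(a,D)$ with $D\in\lambda(a)$ such that either

- $D$ is a concept name and $D(a)\notin\mathcal A'$, or
- $D=\exists r.D'$ and there is no $s(a,b)\in\mathcal A_*$ with $s\sqsubseteq r\in\mathcal R$ and $D'\in\lambda(b)$.

While goals remain, we find a goal $(a,D)$ and a concept $C$ that holds at $a$ in $\mathcal A'$ and satisfies $\mathcal T\models C\sqsubseteq D$. We add $C\sqsubseteq D$ to $\Theta$ and delete the goal. If $D$ is a concept name, we add $D(a)$ to $\mathcal A'$.

Throughout, $(\Theta\cup\mathcal R,\mathcal A_*)$ entails $\mathcal A'$ and all deleted goals. At the end, induction on $D$ shows that it entails $D(a)$ for every $D\in\lambda(a)$. It remains to find $C$.

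A *witness* is an ABox $\mathcal B$ with a homomorphism $h$ to $\mathcal A'$ such that:

- each individual $x$ has exactly the concept names of $h(x)$;
- $(\mathcal T,\mathcal B)\models D(x)$ for some $x$ and some remaining goal $(h(x),D)$.

The ABox $\mathcal A'$ is a witness. With polynomially many membership queries, we can make any witness *minimal* by greedily deleting role assertions and individuals.

*Claim. A minimal witness has at most $|\mathcal T|^{k+1}$ role assertions. All its individuals are reachable from an individual at which a goal is entailed.*

Consider the chase of $(\mathcal T,\mathcal B)$ up to and including the first step that adds a concept name to an individual. If there is no such step, consider the whole chase. Suppose that one of these steps applies a CI with left side $C$ at an individual $x$, and that all roles in $C$ have level below $\ell$. We show that there is a set $Y$ of at most $|\mathcal T|^\ell$ role assertions, all reachable from $x$ within $Y$, such that $\mathcal T$, $Y$, and the concept assertions of $\mathcal B$ entail $C(x)$.

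For $\ell=0$, take $Y=\emptyset$. For $\ell>0$, take the match of $C$ used by the step. For each edge of $C$ sent to an edge between individuals, put one responsible role assertion into $Y$.

Now suppose that an $r$-edge of $C$ is sent from an individual $y$ to an anonymous child $z$. Then $z$ was created by an earlier application of some $C'\sqsubseteq D'$ at $y$, for a conjunct $\exists s.D''$ of $D'$ with $s\sqsubseteq r\in\mathcal R$. All roles in $C'$ have level below $\mathsf{lv}(s)\le\mathsf{lv}(r)\le\ell-1$. Add to $Y$ the set given by induction for $C'(y)$. This suffices, since every concept that $z$ satisfies follows from $D''$ under $\mathcal T$. As $C$ has at most $|\mathcal T|$ edges, $|Y|\le|\mathcal T|^\ell$.

If the chase adds a concept name to an individual, let $A(x)$ be added by the first such step. Then $(h(x),A)$ is a remaining goal, and we take $Y$ for this step with $\ell=k+1$.

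Otherwise, the entailed goal has the form $(h(x),\exists r.D')$. By the definition of goals, the $r$-successor of $x$ that satisfies $D'$ is anonymous. We take $Y$ for the step that created it.

In both cases, $Y$ and the concept assertions at the individuals reachable from $x$ within $Y$ form a witness. By minimality, this witness is $\mathcal B$. This proves the claim.

Start with a minimal witness $\mathcal B$. If it has an undirected cycle, where loops and parallel assertions count, choose a role assertion $\gamma$ on a simple such cycle. Form an ABox $\mathcal B^2$ on the individuals $(x,0)$ and $(x,1)$, each with the concept names of $x$. Lift each $r(x,y)\ne\gamma$ to $r((x,j),(y,j))$, and lift $\gamma=r(x,y)$ to $r((x,j),(y,1-j))$, for $j=0,1$. Both copies of $x$ simulate $x$, so $\mathcal B^2$ is a witness by Lemma 1(a). Minimise it to obtain $\mathcal B'$.

The projection of $\mathcal B'$ to $\mathcal B$ is a witness, so it is all of $\mathcal B$. If the projection were injective on individuals, it would be an isomorphism, and the chosen cycle would lift to a closed walk in $\mathcal B^2$. But traversing that cycle changes the second coordinate exactly once. Hence $\mathcal B'$ has more individuals than $\mathcal B$.

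By the claim, at most $|\mathcal T|^{k+1}$ repetitions give a minimal witness without undirected cycles. It is a directed tree, and a goal is entailed at its root. Let $C$ be the concept represented by this tree. Its size is $O(|\mathcal T|^{k+1}|\Sigma|)$. ∎

## C Proofs for Section "Limits of Polynomial Learnability"

### Hiding a secret

Fix $n\ge2$. The signature $\Sigma$ will contain a role $u$ and concept names $\Omega$, $Z_0$, and $X_{j,b},M_j,Z_j$ for $1\le j\le n$ and $b\in\{0,1\}$. Let $\mathcal T_g$ consist of the CIs
$$X_{j,0}\sqcap X_{j,1}\sqsubseteq Z_0,\qquad Z_{j-1}\sqcap X_{j,b}\sqsubseteq Z_j,\qquad\exists u.Z_n\sqsubseteq\Omega,$$
$$\Omega\sqsubseteq\{A\mid A\in\Sigma\}\sqcap\{\exists r.\Omega\mid r\in\Sigma\}.$$
Under the last CI, $\Omega$ implies every $\Sigma$-concept. Define
$$\Lambda_j=\{X_{i,b}\mid i\ne j,\ b\in\{0,1\}\}\cup\{M_1,\dots,M_n\}\cup\{Z_0,\dots,Z_{j-1}\},$$
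$$\mathsf{Mask}=\exists u.\Lambda_1\sqcap\dots\sqcap\exists u.\Lambda_n.$$
A leaf labelled $\Lambda_j$ satisfies the CIs of $\mathcal T_g$ and does not satisfy $Z_n$. For $\sigma\in\{0,1\}^n$ and $1\le i\le n$, put
$$X_\sigma=\{X_{1,\sigma_1},\dots,X_{n,\sigma_n}\},\qquad P_i^\sigma=\exists u.(X_\sigma\sqcap M_i).$$

An example *mentions* $\sigma$ if the set of $X$-names at some individual of its ABox, or at some variable of its query, is exactly $X_\sigma$. An example of size $s$ mentions at most $s$ strings.

**Lemma 15.** *Let $\mathcal T^\circ\supseteq\mathcal T_g$ be an $\mathcal{EL}$ TBox in which $X$-names occur on right sides only in the CI for $\Omega$ and within $\mathsf{Mask}$. Suppose that $(\mathcal B,q)$ does not mention $\sigma$. Let $\mathcal U$ be the chase of $(\mathcal T^\circ,\mathcal B)$, and let $\Omega^{\mathcal U}\subseteq Y_i\subseteq\mathsf{Mask}^{\mathcal U}$ for $1\le i\le n$. Obtain $\mathcal U^\sigma$ by giving each $e\in Y_i$, for each $i$, a new $u$-successor labelled $X_\sigma\cup\{M_i\}$. Then:*

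- *$\mathcal U^\sigma\models\mathcal T_g$;*
- *the extension of $P_i^\sigma$ in $\mathcal U^\sigma$ is $Y_i$;*
- *$\mathcal U^\sigma\models q$ implies $\mathcal U\models q$.*

*Proof.* The new elements satisfy neither $Z_n$ nor any left side in $\mathcal T_g$. So $\mathcal T_g$ still holds.

The $X$-names of an element of $\mathcal U$ are those asserted in $\mathcal B$, those of some $\Lambda_j$, none, or all. They are therefore never exactly $X_\sigma$. An old element that satisfies $X_\sigma$ thus has an $X$-name for every index, and both names for some index. It satisfies $Z_n$, so its $u$-predecessors lie in $\Omega^{\mathcal U}\subseteq Y_i$. This determines the extension of $P_i^\sigma$.

Finally, suppose that a match of $q$ sends a variable $y$ to a new successor of $e$. Then $y$ has no outgoing role atoms, and all its incoming atoms are $u$-atoms from terms sent to $e$. As $q$ does not mention $\sigma$, the $X$-names at $y$ omit some index $j$. So $y$ can instead be sent to a $u$-successor of $e$ in $\mathcal U$ that satisfies $\Lambda_j$. Doing this for all such $y$ gives a match in $\mathcal U$. ∎

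Call an example *admissible* if the framework allows it as a counterexample.

**Lemma 16.** *Suppose that, for each $n\ge2$, a framework has targets $\mathcal T_\sigma$, for $\sigma\in\{0,1\}^n$, of size polynomial in $n$ and with a common signature $\Sigma$. Suppose also that there is a TBox $\mathcal T^\circ$, of any size, such that:*

*(i) $\mathcal T_\sigma$ and $\mathcal T^\circ$ agree on all examples that do not mention $\sigma$;*

*(ii) any two of the targets differ on an admissible example;*

*(iii) every hypothesis over $\Sigma$ of size less than $2^n$ differs from $\mathcal T^\circ$ on an admissible example of size $O(n^3)$.*

*Then the framework is not in PQueryL.*

*Proof.* Suppose that there is a polynomial query learner. Answer its membership queries according to $\mathcal T^\circ$, and its hypotheses with the examples from (iii).

As long as some $\sigma$ is unmentioned, the run is legal for $\mathcal T_\sigma$, by (i). All counterexamples have size $O(n^3)$. So the total size of the queries, including the next one, is at most $p(n)$ for a fixed polynomial $p$. For large $n$ we have $p(n)<2^n$, so the next query can be answered. Moreover, only $O(n^3p(n))<2^n-1$ strings are mentioned.

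By induction, the learner halts with two strings still unmentioned. By (ii), its output is wrong for one of the corresponding targets. ∎

### ABoxes that are not thin

**Proof of Theorem 12.** Let $\Gamma$ be the signature of $\mathcal A$, let $m=|\mathsf{ind}(\mathcal A)|$, and put $\mathcal A_*=\mathcal A\cup\{\Omega(o)\}$. All symbols introduced for the construction are outside $\Gamma$. Constants in $O(\cdot)$ depend on $\mathcal A$.

*A concept with many branches.* Since $\mathcal A$ is not thin, its core has an individual $[a]$ and two closed walks $\kappa_0,\kappa_1$ from $[a]$ that begin with different assertions. For a class $b$, let $\chi_b$ be the $\Gamma$-unravelling of depth $m^2$ at a member of $b$. By Lemma 1(b), $\chi_b$ holds in $\mathcal A$ exactly at the individuals that simulate the members of $b$.

If $\kappa_j$ follows roles $\rho_1,\dots,\rho_\ell$ through classes $b_1,\dots,b_\ell=[a]$, define
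$$K_j[D]=\exists\rho_1.(\chi_{b_1}\sqcap\exists\rho_2.(\chi_{b_2}\sqcap\cdots\exists\rho_\ell.(\chi_{b_\ell}\sqcap D)\cdots)).$$
Put $R_0=\top$ and $R_{i+1}=K_0[R_i]\sqcap K_1[R_i]$. Each $R_i$ holds at $a$ in $\mathcal A$, and $R_i$ implies $R_1$ for $i\ge1$. The concept $R_n$ has role depth $d=O(n)$ and $O(n)$ distinct atoms.

For $x\in\{0,1\}^n$, let
$$R^x=K_{x_1}[K_{x_2}[\cdots K_{x_n}[\top]\cdots]].$$
This is an atom of size $O(n)$. Its *main path* is the path that follows $\kappa_{x_1}\cdots\kappa_{x_n}$. We need the following property.

(∗) If $x\ne y$, no walk from $a$ in $\mathcal A$ matches the main paths of both $R^x$ and $R^y$, together with the concepts $\chi_b$ along them.

To see this, suppose that $c\in b$, that the core contains $\rho(b,b')$, and that a $\rho$-successor $c'$ of $c$ satisfies $\chi_{b'}$. Since $b'$ is the class of a maximal $\rho$-successor of $c$, we have $c'\in b'$. By induction, a walk that matches $R^x$ projects to $\kappa_{x_1}\cdots\kappa_{x_n}$ in the core. Different strings give different walks in the core, which proves (∗).

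*The targets.* Take a new role $t$, a new concept name $B$, and a new concept name $L_\alpha$ for each atom $\alpha$ of $R_n$. Let $\Sigma$ consist of these, $\Gamma$, and the symbols introduced for $\mathcal T_g$. Write $\Gamma_C$ for the concept names in $\Gamma$, and $\Gamma^t$ for the roles in $\Gamma$ together with $t$.

For atoms over $\Gamma$, define recursively
$$\overline A=(\Gamma_C\setminus\{A\})\sqcap\mathsf{Mask}\sqcap\{\exists r.\Omega\mid r\in\Gamma^t\},$$
$$\overline{\exists\rho.D}=\Gamma_C\sqcap\mathsf{Mask}\sqcap\{\exists r.\Omega\mid r\in\Gamma^t\setminus\{\rho\}\}\sqcap\{\exists\rho.(B\sqcap\overline\beta)\mid\beta\in\mathsf{con}(D)\}.$$
Let $\widehat\alpha$ be given by the same formulas, with $L_\beta$ in place of $\overline\beta$. Put $P_0^\sigma=\top$ and
$$\mathcal T_0=\mathcal T_g\cup\{R_1\sqsubseteq\mathsf{Mask}\}\cup\{L_\alpha\sqsubseteq\widehat\alpha\mid\alpha\text{ an atom of }R_n\}\cup\{B\sqsubseteq\exists t.L_\alpha\mid\alpha\in\mathsf{con}(R_n)\},$$
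$$\mathcal T_\sigma=\mathcal T_0\cup\{K_0[P_i^\sigma]\sqcap K_1[P_i^\sigma]\sqsubseteq P_{i+1}^\sigma\mid0\le i<n\}\cup\{P_n^\sigma\sqsubseteq B\},$$
$$\mathcal T^\circ=\mathcal T_0\cup\{R_n\sqsubseteq B\}.$$
Each $\mathcal T_\sigma$ has size $O(n^3)$. We verify the conditions of Lemma 16.

*Condition (i).* By induction, $\mathcal T_\sigma\models R_i\sqsubseteq P_i^\sigma$, so $\mathcal T_\sigma\models\mathcal T^\circ$. For the converse, take an example that does not mention $\sigma$, and apply Lemma 15 with $Y_i=R_i^{\mathcal U}$.

The new leaves do not change the extensions of $R_1$, $L_\alpha$, or $B$, so $\mathcal U^\sigma\models\mathcal T_0$. In $\mathcal U^\sigma$, the concepts $K_0[P_i^\sigma]\sqcap K_1[P_i^\sigma]$ and $P_{i+1}^\sigma$ both have extension $R_{i+1}^{\mathcal U}$. Also, $R_n^{\mathcal U}\subseteq B^{\mathcal U}$. Hence $\mathcal U^\sigma\models\mathcal T_\sigma$. If $\mathcal T_\sigma$ entails the query, it therefore holds in $\mathcal U^\sigma$ and then in $\mathcal U$, so $\mathcal T^\circ$ entails it.

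*A model of $\mathcal T^\circ$.* Extend $\mathcal A_*$ to an interpretation $\mathcal V$ as follows.

- Give $o$ all concept names and a loop for every role.
- Add leaves $e_1,\dots,e_n$ labelled $\Lambda_1,\dots,\Lambda_n$.
- Add an element $s_\alpha$ for each atom $\alpha$ of $R_n$, and a second copy $s_\alpha^-$ when $\alpha\in\mathsf{con}(R_n)$. Give them the label $L_\alpha$ and the concept names and edges required by $\widehat\alpha$. Use $o$ as the witness for $\Omega$, $s_\beta$ for $B\sqcap L_\beta$, and $e_j$ for $\Lambda_j$.
- Give the individuals of $\mathcal A$ and all $s_\alpha$ the label $B$, $u$-edges to all $e_j$, and $t$-edges to the elements $s_\beta^-$.

By induction on $\alpha$, neither $s_\alpha$ nor $s_\alpha^-$ satisfies $\alpha$. The only elements without $B$ are the $s_\alpha^-$ and the leaves, so $\mathcal V\models R_n\sqsubseteq B$. The other CIs of $\mathcal T^\circ$ hold by construction. Paths from $a$ that use only roles in $\Gamma$ stay within $\mathcal A$.

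*Condition (ii).* The IQ $\exists u.X_\sigma(a)$ is entailed by $(\mathcal T_\sigma,\mathcal A_*)$. It is false in $\mathcal V$, and the example mentions only $\sigma$. By (i), no other target entails it.

*Condition (iii).* Suppose that $|\mathcal H|<2^n$ and that $\mathcal H$ agrees with $\mathcal T^\circ$ on $\mathcal A_*$ for all IQs of size at most $cn^3$. Here $c$ is a constant large enough to cover the IQs used below. We derive a contradiction in four steps.

*Step 1: a left side that derives $B(a)$.* The hypothesis entails $A(o)$ and $\exists r.\Omega(o)$ for all $A,r\in\Sigma$. Since $o$ is isolated, $\Omega$ implies every $\Sigma$-concept under $\mathcal H$.

The hypothesis also entails $B(a)$. Let $Q$ be the left side of the CI that first adds $B$ to $a$ in the chase of $(\mathcal H,\mathcal A_*)$. Then $\mathcal H\models Q\sqsubseteq B$ and $(\mathcal H,\mathcal A_*)\models Q(a)$. Moreover, $B$ is not in the root label of $Q$.

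*Step 2: the shape of $Q$.* Let $v$ be a node of $Q$ reached from the root by a path $p$ of at most $d$ edges with roles in $\Gamma$. Write $\exists p$ for the corresponding sequence of existential quantifiers.

The label of $v$ is contained in $\Gamma_C\cup\{B\}$. Any other name $A$ would give an IQ $\exists p.A(a)$ that $\mathcal H$ entails and $\mathcal V$ refutes. Each $u$-child of $v$ is a leaf whose label $\Lambda$ is contained in some $\Lambda_j$. Otherwise $\exists p.\exists u.\exists r.\top(a)$ for some $r$, or $\exists p.\exists u.\Lambda(a)$, would be such an IQ. Thus $\mathsf{Mask}$ implies every $u$-conjunct of $Q_v$.

*Step 3: $Q$ misses a branch.* Suppose that $\emptyset\models Q\sqsubseteq R^x$ for all $x$. Then each tree $R^x$ maps homomorphically to $Q$, root to root. Since $Q$ has fewer than $2^n$ nodes, two main paths end at the same node, and so they have the same image.

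Merging these two concepts along their main paths gives a concept of size $O(n)$ that is implied by $Q$. So $\mathcal H$ entails it at $a$, whereas $\mathcal V$ refutes it by (∗). Hence we can fix $x$ with $\emptyset\not\models Q\sqsubseteq R^x$.

*Step 4: $Q$ holds where it should not.* Let $v$ be a node of $Q$ reached by $k$ edges with roles in $\Gamma$. Let $\alpha$ be an atom over $\Gamma$ of role depth at most $d-k$, with $\emptyset\not\models Q_v\sqsubseteq\alpha$. We claim that $\mathcal H\models B\sqcap\overline\alpha\sqsubseteq Q_v$, and that $B$ can be omitted if it is not in the label of $v$.

We use induction on $\alpha$ and check each conjunct of $Q_v$.

- A concept name other than $B$ belongs to $\Gamma_C$ by Step 2, and it differs from $\alpha$. So it is a conjunct of $\overline\alpha$.
- A $u$-conjunct follows from $\mathsf{Mask}$.
- A conjunct $\exists r.Q'$ with $r\in\Gamma^t$ follows from $\exists r.\Omega$, unless $\alpha$ has the form $\exists r.D$.
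- If $\alpha=\exists r.D$, then $Q'$ does not imply $D$, so it does not imply some $\beta\in\mathsf{con}(D)$. By induction, $\exists r.Q'$ follows from the conjunct $\exists r.(B\sqcap\overline\beta)$ of $\overline\alpha$.

Applying the claim at the root gives $\mathcal H\models\overline{R^x}\sqsubseteq Q\sqsubseteq B$.

Now $R^x$ is obtained from $\alpha=K_{x_1}[R_{n-1}]\in\mathsf{con}(R_n)$ by deleting conjuncts. Correspondingly, $\overline{R^x}$ is obtained from $\overline\alpha$ by deleting conjuncts. Since $\mathcal T_0\models L_\alpha\sqsubseteq\overline\alpha$, we have $(\mathcal T^\circ,\mathcal A_*)\models\exists t.\overline{R^x}(a)$. This IQ has size $O(n^3)$, so $\mathcal H$ entails it too. Therefore $(\mathcal H,\mathcal A_*)\models\exists t.B(a)$.

But the $t$-successors of $a$ in $\mathcal V$ are the elements $s_\beta^-$, which do not satisfy $B$. This contradiction proves (iii). All counterexamples used are IQs, and (i) covers all CQs. So Lemma 16 applies to both query languages. ∎

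### Terminologies and rooted conjunctive queries

**Proof of Theorem 14.** Let $\Sigma$ consist of the symbols introduced for $\mathcal T_g$, a concept name $B$, and concept names $A_{i,b}$ for $1\le i\le n$ and $b\in\{0,1\}$. For $x\in\{0,1\}^n$, put $A_x=\{A_{1,x_1},\dots,A_{n,x_n}\}$. Define
$$\mathcal T_\sigma=\mathcal T_g\cup\{A_{i,b}\sqsubseteq\mathsf{Mask}\sqcap P_i^\sigma\}_{i,b}\cup\{P_1^\sigma\sqcap\dots\sqcap P_n^\sigma\sqsubseteq B\},$$
$$\mathcal T^\circ=\mathcal T_g\cup\{A_{i,b}\sqsubseteq\mathsf{Mask}\}_{i,b}\cup\{A_x\sqsubseteq B\}_x.$$
Each $\mathcal T_\sigma$ is an $\mathcal{EL}$ terminology of polynomial size, and it entails $\mathcal T^\circ$. We again use Lemma 16.

For (i), apply Lemma 15 with $Y_i=A_{i,0}^{\mathcal U}\cup A_{i,1}^{\mathcal U}$. Then $\mathcal U^\sigma\models\mathcal T_\sigma$, because $\bigcap_iY_i\subseteq B^{\mathcal U}$. Condition (i) follows as before. For (ii), use the example $(\{A_{1,0}(a)\},\exists u.X_\sigma(a))$.

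For (iii), suppose that an $\mathcal{ELH}$ hypothesis $\mathcal H$ agrees with $\mathcal T^\circ$ on all IQ examples of size at most $cn^3$, for a sufficiently large constant $c$. Fix $x$, and let $\mathcal B_x=\{A(a)\mid A\in A_x\}$. A model of $(\mathcal T^\circ,\mathcal B_x)$ consists of $a$, labelled $A_x\cup\{B\}$, and $u$-successors labelled $\Lambda_1,\dots,\Lambda_n$.

The hypothesis entails $B(a)$ on $\mathcal B_x$. Let $Q$ be the left side of the CI that first adds $B$ to $a$ in its chase. As in Step 2 above, the root label of $Q$ is contained in $A_x$, and $\mathsf{Mask}$ implies all existential conjuncts of $Q$.

Suppose that the root label omits some $A_{i,x_i}$, and delete that assertion from $\mathcal B_x$. Since $n\ge2$, the remaining ABox entails $\mathsf{Mask}(a)$ under $\mathcal T^\circ$, and hence under $\mathcal H$. So under $\mathcal H$ it entails $Q(a)$ and $B(a)$. Under $\mathcal T^\circ$ it does not entail $B(a)$, a contradiction.

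Thus, for each $x$, the hypothesis has a left side with root label exactly $A_x$. It follows that $|\mathcal H|\ge2^n$, which proves (iii). ∎
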